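# Optimal Estimation of Numerical Distributions under Local Differential Privacy by Random-Width Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the distribution of a numerical attribute is a basic task under local differential privacy (LDP). The wavelet method of Zhao et al. has Wasserstein error $O(\ln n/(\epsilon\sqrt n))$ for small $\epsilon$, and its guarantee stops at $O(1/\sqrt n)$ for large $\epsilon$. We propose a noninteractive method that reports a histogram of random bin width and decodes it with a discrete Hilbert transform. We also prove matching lower bounds for all interactive protocols. For fixed $\epsilon$ and $N=n\sinh^2(\epsilon/2)$, the minimax error is
$$\frac{\ln N-\ln\ln N+O(1)}{\pi\sqrt{2\pi N}},$$
which gives both the exact constant and the second-order term. We further determine the order of the minimax error for every $n$ and $\epsilon$. For $2\ln\ln n<\epsilon\le 2\ln n$ it is $e^{-\epsilon/4}\sqrt{\ln(2ne^{-\epsilon/2})/n}$, which can be polynomially smaller than $1/\sqrt n$.

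## 1. Introduction

Under LDP, users randomize their data before a server sees them. When the attribute is a number, such as an income or a time of day, a natural target is the empirical cumulative distribution function (cdf). A natural loss is the Wasserstein distance, which controls the average error of range queries [1, 5]. We ask for the smallest worst-case error $R(n,\epsilon)$ achievable with $n$ users and budget $\epsilon$.

**Existing solutions.** Zhao et al. [1] estimate Haar coefficients, using a separate group of users for each level. Their bound is $O(\ln n/(\epsilon\sqrt n))$ for $\epsilon<1$ and $O(1/\sqrt n)$ for large $\epsilon$. Liu, Chang and Hu [3] later showed that, for $\epsilon\le1$, the logarithm is necessary under closely related losses, even with interaction. These results hold up to unspecified constant factors. They also leave open what can be gained from a large budget.

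**Our proposal.** We replace the dyadic levels by bins of every width and every offset. An exact identity expresses each threshold query through these bins, and the resulting estimator has the optimal variance constant. A small second group of users locates spikes inside the finest bins. For large $\epsilon$, each user also reports a coarse location, so that most of the noise stays near the sample.

Our contributions are as follows.

- **Two-term asymptotics (Theorem 1).** With $N=n\sinh^2(\epsilon/2)$ and $M=\min(n,N)$, uniformly in $n$ and $\epsilon$,
$$R(n,\epsilon)=\frac{\ln M-\ln\ln M}{\pi\sqrt{2\pi N}}+O\!\left(\frac1{\sqrt M}\right).$$
- **The optimal order at every privacy level (Theorem 2).** There are four regimes. In two of them the optimal error falls below the bound of [1]. For example, at $\epsilon=\ln n$ it is $\Theta(n^{-3/4}\sqrt{\ln n})$, compared with $O(n^{-1/2})$.
- **No gain from interaction at this precision.** Our upper bounds are noninteractive and hold for every dataset. Our lower bounds allow arbitrary estimators and repeated participation.

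**Roadmap.** Section 2 gives background, and Section 3 states the problem and the known bounds. Section 4 describes the method, and Section 5 analyzes it and proves its optimality. Section 6 discusses related work and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

All constants, including those in $O(\cdot)$ and $\asymp$, are absolute. We write $[K]=\{1,\dots,K\}$ and $\operatorname{avg}_t=K^{-1}\sum_{t\in[K]}$. Throughout,
$$\kappa=\sinh^2\frac\epsilon2=\frac{(e^\epsilon-1)^2}{4e^\epsilon},\qquad N=n\kappa,\qquad M=\min(n,N),\qquad b=e^{\epsilon/2}.$$

### 2.1 Local Differential Privacy

A protocol consists of finitely many public messages. The public history determines the next speaker. The law of a message depends only on the history and the speaker's sample. Users may speak repeatedly. The transcript $Z$ includes all public and server randomness.

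**Definition 1.** A protocol is $\epsilon$-LDP if $\mathrm P(Z\in E\mid X)\le e^\epsilon\,\mathrm P(Z\in E\mid X')$ for all events $E$ and all datasets $X,X'$ that differ in one sample.

### 2.2 Discrete Hilbert Transform

Fix $K\ge2$. For $k\in[K]$, let $\omega_k=(2k-1)\pi/K$ and $s_k=\sin(\omega_k/2)>0$. For a real sequence $m$ with $m_k=m_{K+1-k}$, define
$$H_m(d)=\frac1K\sum_{k=1}^K m_k\sin\big(\omega_k(d+\tfrac12)\big),\qquad d\in\mathbb Z .$$
We also write $H_m$ for the matrix $(H_m(t-x))_{t,x\in[K]}$. We drop the subscript when $m\equiv1$.

**Lemma 1.**

1. $H(d)=1/\big(K\sin(\pi(d+\frac12)/K)\big)$. In particular, $H(d+K)=H(-d-1)=-H(d)$.
2. $H_m^\top H_m$ has eigenvalues $m_k^2$, so $H$ is orthogonal. Every diagonal entry of $H_{m'}H_m^\top$ equals $K^{-1}\sum_km'_km_k$.
3. If $m_k=1/(2s_k)$, then $H_m(t-x)=\mathbf 1(x\le t)-\frac12$ for $t,x\in[K]$.
4. $K^{-1}\sum_k1/(2s_k)=\pi^{-1}\ln K+O(1)$, and $K^{-1}\sum_ks_k^{-3/4}=O(1)$.

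These facts are classical, and they underlie the factorizations of prefix sums in [6, 7]. Appendix A gives a proof.

## 3. Problem Formulation and Existing Solutions

### 3.1 Problem Formulation

We use the setting of [1]. The users hold fixed values $X_1,\dots,X_n\in[0,1]$, with empirical cdf $F$. For a cdf $\hat F$ computed from the transcript, let
$$W(\hat F,F)=\int_0^1|\hat F(u)-F(u)|\,du,\qquad R(n,\epsilon)=\inf\ \sup_{X_1,\dots,X_n}\mathbb E\,W(\hat F,F).$$
The infimum is over all $\epsilon$-LDP protocols and estimators.

One can run a protocol on $k$ disjoint groups and average the estimates. Hence
$$R(kn,\epsilon)\le R(n,\epsilon)\le1\qquad(k=1,2,\dots).\tag{1}$$

### 3.2 Categorical Frequency Oracles

**Optimized unary encoding (OUE) [4].** Given a partition into cells, the user sends independent bits $Y_B$, one for each cell $B$. The bit of the user's own cell has mean $1/2$. The others have mean $q_0=1/(e^\epsilon+1)$. This is $\epsilon$-LDP. The debiased bits $\hat Y_B=(Y_B-q_0)/(\frac12-q_0)$ satisfy
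$$\mathbb E\hat Y_B=\mathbf 1(x\in B),\qquad \mathbb E\hat Y_B^2=\kappa^{-1}+2\cdot\mathbf 1(x\in B).\tag{2}$$
Each $\hat Y_B$ lies in an interval that contains $0$ and has length $2\coth(\epsilon/2)=2\sqrt{1+1/\kappa}$.

**Randomized response (kRR) [17].** On an alphabet of size $G$, the user sends a uniform symbol with probability $\delta=G/(e^\epsilon+G-1)$, and the true symbol otherwise. This is also $\epsilon$-LDP.

### 3.3 Bounds for Numerical Data

With $J=\lceil(\log_2n)/2\rceil$ levels, the variance bounds and allocation rule of [1] give
$$R=O\!\left(\frac{\ln n}{\epsilon\sqrt n}\right)\quad(\epsilon<1),\qquad R=O\!\left(\frac1{\sqrt n}+\frac{\ln n}{\sqrt{ne^\epsilon}}\right)\quad(\epsilon\ge1).\tag{3}$$
Theorem 1 of [1] prints the last term as $J/(\sqrt n\,e^\epsilon)$ and drops it for $\epsilon>\ln J$. Our lower bound shows that it should read $J/\sqrt{ne^\epsilon}$, with threshold $2\ln J$. We therefore compare with (3).

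For $\epsilon\le1$ and positive smooth densities, [3] proves that the integrated squared cdf risk and the squared $W_2$ risk have order $\ln^2(n\epsilon^2)/(n\epsilon^2)$. We accordingly regard the *order* of $R$ for $\epsilon\le1$ as essentially known.

## 4. Our Proposal

### 4.1 Intuition

A threshold query has weight about $1/\omega$ at frequency $\omega$. Privacy limits the total information in a report, and the best division of that information is also proportional to $1/\omega$. A randomly shifted histogram whose width is roughly log-uniform has this profile.

### 4.2 Interval Expansion

For an interval $B\subset\mathbb Z$ with $|B|\le K$, define $w_t(B)=\sum_{y\in B}H(t-y)$. By Lemma 1, the vectors $(H(t-y))_{t\in[K]}$ for $y\in B$ are orthonormal. Thus
$$\operatorname{avg}_t w_t(B)^2=|B|/K.\tag{4}$$

For $h\in[K]$, let $\gamma_h$ be the sum of $4/(\pi(4l^2-1))$ over all $l\ge1$ with $l\equiv\pm h\pmod{2K}$. Apart from $l=h$, all such $l$ exceed $K$, and there are at most two per period. Hence
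$$\gamma_h=\frac1{\pi h^2}+O(h^{-4}+K^{-2}).\tag{5}$$

**Lemma 2.** For $t,x\in[K]$,
$$\mathbf 1(x\le t)-\frac12=\sum_{h=1}^K\gamma_h\sum_{B\ni x,\ |B|=h}w_t(B).$$

*Proof.* The inner sum equals $\sum_{|r|<h}(h-|r|)H(t-x-r)$. By the Fejér identity, this is $H_m(t-x)$ with $m_k=\sin^2(h\omega_k/2)/s_k^2$.

The Fourier series of $|\sin u|$ can be written as
$$|\sin u|=\frac8\pi\sum_{l\ge1}\frac{\sin^2(lu)}{4l^2-1}.$$
As a function of $l$, $\sin^2(l\omega_k/2)$ is even, has period $2K$, and vanishes at $0$. Therefore $\sum_h\gamma_h\sin^2(h\omega_k/2)=s_k/2$. The total multiplier is $1/(2s_k)$, and Lemma 1(3) applies. ∎

### 4.3 Encoding and Perturbation

Define
$$v_h=\frac{1+(h-1)/K}{\kappa}+\frac{2h}K,\qquad \Gamma=\sum_{h=1}^Kh\gamma_h\sqrt{v_h},\qquad \rho_h=\frac{h\gamma_h\sqrt{v_h}}\Gamma .$$
The probabilities $\rho_h$ follow the same square-root principle as the allocation in [1].

**Algorithm 1 (random-width histogram).** The input is $x\in[K]$.

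1. Draw a width $h$ with probability $\rho_h$.
2. Partition $\mathbb Z$ into intervals of length $h$ with a uniform offset. Let $\mathcal P$ consist of the intervals that meet $[K]$.
3. Send $\mathcal P$ and the OUE bits $(Y_B)_{B\in\mathcal P}$.

The partition does not depend on $x$, so the report is $\epsilon$-LDP.

### 4.4 Aggregation

For each $t\in[K]$, the server converts a report into
$$\xi_t=\frac12+\frac\Gamma{\sqrt{v_h}}\sum_{B\in\mathcal P}\hat Y_B\,w_t(B).$$

**Lemma 3.** For every input $x$:

1. $\mathbb E\xi_t=\mathbf 1(x\le t)$ and $\operatorname{avg}_t\mathbb E(\xi_t-\frac12)^2=\Gamma^2$.
2. $\Gamma\le\dfrac{\ln K}{\pi\sqrt\kappa}+O(1+\kappa^{-1/2})$.
3. $|\xi_t|=O\big((1+\kappa^{-1/2})\sqrt K\ln K\big)$.

*Proof.* (1) Given $h$, the user's cell is uniform among the $h$ intervals of length $h$ that contain $x$. Since $\rho_h\Gamma/\sqrt{v_h}=h\gamma_h$, Lemma 2 gives the mean.

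Given $\mathcal P$, the $\hat Y_B$ are independent and only one has nonzero mean. So the cross terms in the second moment vanish. Also $\mathbb E[|\mathcal P|\mid h]=1+(K-1)/h$. By (2) and (4),
$$\operatorname{avg}_t\mathbb E\Big[\Big(\sum_B\hat Y_Bw_t(B)\Big)^2\Bigm|h\Big]=\frac hK\left(\frac{K+h-1}{h\kappa}+2\right)=v_h .$$

(2) Use (5) and $\sqrt{v_h}\le\kappa^{-1/2}+\sqrt{(2+1/\kappa)h/K}$.

(3) Since $v_1\le v_h\le hv_1$, we have $\Gamma/\sqrt{v_h}\le\sum_{l\le K}l^{3/2}\gamma_l=O(\sqrt K)$. The cells of $\mathcal P$ cover at most $3K$ consecutive integers. Hence $\sum_B|w_t(B)|\le 3K^{-1}\sum_k1/s_k=O(\ln K)$. Finally, $|\hat Y_B|\le2\sqrt{1+1/\kappa}$. ∎

### 4.5 Refinement and Parameter Selection

Suppose $M$ exceeds a large absolute constant, and set
$$\lambda=1+\sqrt{M/N}\,\ln M,\quad K=\big\lceil\sqrt{M/\lambda}\big\rceil,\quad J=\lceil\log_2\lambda\rceil,\quad n_2=\Big\lceil\frac n{2\lambda}\Big\rceil,\quad n_1=n-n_2 .$$
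Split the users uniformly at random into groups $S_1,S_2$ of sizes $n_1,n_2$.

At level $j\ge0$, divide $[0,1)$ into $K2^j$ equal cells that are closed on the left and open on the right. Assign the point $1$ to the last cell. Level-$0$ cells are called *bins*. For $j\ge1$, let $\mathcal L_j$ be the set of left halves of level-$(j-1)$ cells. For $B\in\mathcal L_j$, let $B^+$ be the matching right half.

For $u<1$ in bin $t$, let $A(u)$ be the fraction of samples in bins $1,\dots,t-1$. Let $r(u)$ be the fraction in $[(t-1)/K,u)$. Write $p_B$ for the fraction of samples in $B$. Almost everywhere,
$$F=A+r,\qquad r=\sum_{j\ge1}\sum_{B\in\mathcal L_j}p_B\mathbf 1_{B^+}.\tag{6}$$

**Coarse part.** Each user in $S_1$ applies Algorithm 1 to its bin index. On bin $t$, let $\hat A$ be the average of $\xi_{t-1}$ over $S_1$, with $\xi_0=0$.

**Fine part.** Each user in $S_2$ sends an OUE report at each level $j=1,\dots,J$, with budget $\epsilon_j=\min(\epsilon,1)/(2j^2)$. These budgets sum to less than $\epsilon$. Let $\tilde p_B$ be the average of $\hat Y_B$ over $S_2$. We apply soft thresholding [9]:
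$$\tau_j=\frac{\coth(\epsilon_j/2)}{\sqrt{n_2}},\qquad \hat p_B=(\tilde p_B-j\tau_j)_+,\qquad \hat r=\sum_{j=1}^J\sum_{B\in\mathcal L_j}\hat p_B\mathbf 1_{B^+}.$$

The raw estimate is $\tilde F=\hat A+\hat r$.

### 4.6 Large Privacy Budgets

Suppose $\ln n<b\le n$ and $b\ge6$. Let $L=\ln(2n/b)$, so that $\ln2\le L\le b$. Split the budget as $\epsilon=\epsilon'+\epsilon''$, and choose
$$e^{\epsilon'}=\frac{b^2}{3L},\qquad e^{\epsilon''}=3L,\qquad G=\lfloor b/6\rfloor,\qquad K=\lceil2n/b\rceil .$$

Divide $[0,1]$ into $G$ equal blocks, each made of $K$ equal bins. A user reports its block by kRR with budget $\epsilon'$. Independently, it reports its bin index within the block by Algorithm 1 with budget $\epsilon''$. The kRR parameter satisfies
$$\delta\le Ge^{-\epsilon'}\le L/(2b)\le1/2 .$$

If $\tilde g$ is the reported block, let $\hat e_g=(\mathbf 1(\tilde g=g)-\delta/G)/(1-\delta)$. On bin $t$ of block $g$, the raw estimate $\tilde F$ is the average over all users of
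$$\zeta_{g,t}=\sum_{g'<g}\hat e_{g'}+\hat e_g\,\xi_t .$$

### 4.7 Post-Processing

Both raw estimates are step functions on equal cells. We clip their values to $[0,1]$ and sort them in increasing order, as in [10]. Setting the value at $u=1$ to one gives a cdf $\hat F$, and
$$W(\hat F,F)\le\|\tilde F-F\|_1 .\tag{7}$$
Indeed, clipping reduces the error pointwise. The $L^1$ distance is the integral over $y$ of the measure of $\{\tilde F>y\}\triangle\{F>y\}$. Sorting preserves the measure of the first set and makes the two sets nested, so it cannot increase this distance.

## 5. Theoretical Analysis

We first analyze the estimator of Section 4.5. Let $A_1$ be the function $A$ computed from $S_1$. Let $r_2$ be the function $r$ computed from $S_2$, and let $r_{2,J}$ be its truncation to levels $j\le J$ in (6). Put $F^*=A_1+r_{2,J}$. Then
$$\|\tilde F-F\|_1\le\|F^*-F\|_1+\|\tilde F-F^*\|_1 .$$

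### 5.1 The Approximation Error

**Lemma 4.** $\mathbb E\|F^*-F\|_1=O(M^{-1/2})$.

*Proof.* Sampling without replacement has at most the binomial variance. Therefore $\mathbb E\|A_1-A\|_1\le n_1^{-1/2}$. Since $\int r\le1/K$, we also get $\mathbb E\|r_2-r\|_1\le(Kn_2)^{-1/2}$.

At each $u$, the difference $r_2-r_{2,J}$ is at most the fraction of $S_2$ in the level-$J$ cell containing $u$. Hence $\|r_2-r_{2,J}\|_1\le1/(K2^J)$. Since $1<\lambda\le1+\ln M$, all three bounds are $O(M^{-1/2})$. ∎

### 5.2 The Estimation Error

In the next two lemmas, we condition on the split into $S_1$ and $S_2$.

**Lemma 5.** $\mathbb E\|\hat r-r_{2,J}\|_2^2=O(\lambda/M)$.

*Proof.* Here $p_B$ denotes a fraction within $S_2$. For $B\in\mathcal L_j$, let $\Delta=\tilde p_B-p_B$. The range of $\hat Y_B$ gives $\mathbb E\Delta^2\le\tau_j^2$. Hoeffding's inequality gives $\mathrm P(\Delta>s)\le e^{-s^2/(2\tau_j^2)}$.

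Considering the cases $\hat p_B\ge p_B$ and $\hat p_B<p_B$, we find
$$(\hat p_B-p_B)^2\le(\Delta-j\tau_j)_+^2+p_B(j\tau_j+|\Delta|).$$
The expectation is at most $2\tau_j^2e^{-j^2/2}+(j+1)\tau_jp_B$.

The cells $B^+$ are disjoint and have length $1/(K2^j)$, and $\sum_Bp_B\le1$. So the expected squared $L^2$ error of level $j$ is at most
$$2\tau_j^2e^{-j^2/2}+\frac{(j+1)\tau_j}{K2^j}=O\!\left(\frac\lambda M\big(j^4e^{-j^2/2}+j^32^{-j}\big)\right).$$
Here we used $\tau_j=O(j^2\sqrt{\lambda/M})$, which follows from $n\min(\epsilon,1)^2\ge M$. Summing over $j$ by Minkowski's inequality proves the lemma. ∎

**Lemma 6.** $\displaystyle \mathbb E\|\tilde F-F^*\|_1\le\frac{\ln M-\ln\ln M}{\pi\sqrt{2\pi N}}+O(M^{-1/2})$.

*Proof.* Let $\mathcal N$ be a standard normal variable. We use two facts.

First, suppose that $D_i$ are independent and centered, with total variance $\sigma^2>0$. The $L^1$ Berry–Esseen bound [8, Chapter 3] states that the $W_1$ distance between the laws of $\sum_iD_i$ and $\sigma\mathcal N$ is at most $3\sigma^{-2}\sum_i\mathbb E|D_i|^3$. This is at most $3\beta$ if all $|D_i|\le\beta$.

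Second, for all real $a$,
$$(\mathbb E|\sigma\mathcal N+a|)^2\le2\sigma^2/\pi+2a^2 .\tag{8}$$
To see this, take $\sigma=1$. For $|a|\ge1$, the left side is at most $1+a^2\le2a^2$. For $|a|\le1$, use $\mathbb E|\mathcal N+a|\le\sqrt{2/\pi}\,(1+a^2/2)$. This last bound holds because $\mathbb E|\mathcal N+a|$ is even in $a$ and has second derivative at most $\sqrt{2/\pi}$.

For each $u$, $\hat A(u)-A_1(u)$ is a sum of independent centered terms. By Lemma 3(3) and $K=O(\sqrt n)$, each term is $O(M^{-1/2})$. By Lemma 3(1), the variance of the sum integrates over $u$ to at most $\Gamma^2/n_1$. The sum is independent of $\hat r$. The two facts, Jensen's inequality and Lemma 5 now give
$$\mathbb E\|\tilde F-F^*\|_1\le\sqrt{\frac{2\Gamma^2}{\pi n_1}+O\!\left(\frac\lambda M\right)}+O(M^{-1/2}).\tag{9}$$

We have $n_1^{-1/2}=(1+O(1/\lambda))n^{-1/2}$ and $\ln K/\sqrt N\le\lambda/\sqrt M$. By Lemma 3(2), for a sufficiently large constant $C$,
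$$\sqrt{\frac{2\Gamma^2}{\pi n_1}}\le a:=\sqrt{\frac2\pi}\,\frac{\ln K}{\pi\sqrt N}+\frac C{\sqrt M}.$$
Since $\ln K\ge\frac14\ln M$, we have $a\asymp\lambda/\sqrt M$. Thus the right side of (9) is at most $a+O(M^{-1/2})$.

Finally,
$$\ln K\le\tfrac12(\ln M-\ln\ln M)+\tfrac14\ln(N/M)+1,$$
and $\ln(N/M)/\sqrt N\le2/\sqrt M$. ∎

**Lemma 7.** If $n\ge2$ and $\ln n<b\le n$, then $R(n,\epsilon)=O\big(\sqrt{\ln(2n/b)/(nb)}\big)$. For all $n$ and $\epsilon$, $R(n,\epsilon)\le3/b$.

*Proof.* For the first claim, $b<6$ forces $n<e^6$, and then (1) suffices. Otherwise, use the method of Section 4.6.

The two parts of a report are independent. So $\zeta_{g,t}$ is unbiased for the indicator that the sample lies in or before bin $t$ of block $g$. Moreover,
$$\operatorname{Var}\Big[\sum_{g'<g}\hat e_{g'}\Big]\le4\delta,\qquad\sum_g\hat e_g^2\le4 .$$
We have $\sinh^2(\epsilon''/2)\asymp L$ and $\ln K=O(L)$. Lemma 3 therefore gives $\operatorname{avg}_t\mathbb E\xi_t^2=O(L)$.

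The average of $\operatorname{Var}[\zeta_{g,t}]$ over $(g,t)$ is thus $O(\delta+L/G)=O(L/b)$. Discretization costs at most $1/(GK)=O(1/n)$. Cauchy–Schwarz and (7) prove the first claim.

For the second claim, apply kRR with budget $\epsilon$ to $G=\lceil b\rceil$ blocks. Output the empirical cdf of the left endpoints of the reported blocks. In expectation, each sample moves by at most $1/G+\delta\le3/b$. ∎

### 5.3 The Lower Bounds

Both lower bounds use the following prior, with $K$ and $\eta\le1/4$ chosen later. Let $\theta_1,\dots,\theta_K$ be independent, with density $\frac{15}{16}(1-\theta^2)^2$ on $(-1,1)$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$ and
$$p=\frac{\mathbf 1+\eta\Pi\theta}K .$$
This is a probability vector with entries in $[\frac1{2K},\frac3{2K}]$. Draw $x_1,\dots,x_n$ independently from $p$, and set $X_i=(x_i-1)/K$.

On bin $t$, $F$ equals $F_t=n^{-1}\#\{i:x_i\le t\}$. Let $\hat F_t$ be the average of $\hat F$ over that bin. The worst-case error of the protocol is at least
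$$\mathcal R:=\operatorname{avg}_t\mathbb E|\hat F_t-F_t| .$$

**Lemma 8.** For every $\epsilon$-LDP protocol, there are a measure $\mu$ and positive vectors $q_i=q_i(z)\in\mathbb R^K$ such that $Z$ has $\mu$-density $\prod_iq_i(x_i)$ given the data. The entries of $q_i$ have mean $1$, and their ratios are at most $e^\epsilon$. Define
$$\bar q_i=q_i-\mathbf 1,\qquad \ell_i=\langle p,q_i\rangle=1+\frac\eta K\langle\theta,\bar q_i\rangle .$$
Then
$$\|\bar q_i\|^2\le K\kappa,\qquad\tfrac12\le\ell_i\le\tfrac32,\qquad\mathbb E[1/\ell_i\mid\theta]=1 .$$

*Proof.* Each message kernel has a density with respect to its average over the $K$ inputs. Multiply these densities and group the factors by speaker.

By Definition 1, for almost every $z$, either the product vanishes on all datasets, or all factors are positive and satisfy the ratio bound. Discard transcripts of the first kind. Normalize the factors and absorb the normalizing constants into $\mu$.

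The entries of $q_i$ lie in some interval $[a,ae^\epsilon]$ and have mean $1$. Their variance is therefore at most $(1-a)(ae^\epsilon-1)\le\kappa$. The bounds on $\ell_i$ follow from those on $p$.

Given $\theta$, the transcript has density $\prod_j\ell_j$. Hence $\mathbb E[1/\ell_i\mid\theta]=\int\prod_{j\ne i}\ell_j\,d\mu$. This equals $1$, because the integrand is the transcript density when $x_i$ is uniform and the other samples follow $p$. ∎

To obtain the exact constant, we need to bound the absolute error directly. The next lemma does so through the curvature of the posterior.

**Lemma 9.** Let $S$ have density $f=e^{-V}$ on a bounded open interval. Suppose $f$ is a polynomial that is positive on the interval and has zeros of order at least two at both ends. For every $\nu>0$,
$$\inf_a\mathbb E|S-a|\ge\sqrt{\frac2{\pi\nu}}\left(1-\mathbb E\Big(\frac{V''(S)}\nu-1\Big)_+\right).$$

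Appendix B proves this with a one-dimensional integral version of Caffarelli's contraction theorem [11], in the spirit of Kolesnikov [12].

We apply the lemma along lines. Given $u\in\mathbb R^K$ with $0<\|u\|\le1$, write $\theta=\theta^\perp+Su$ with $\theta^\perp\perp u$. Let $\mathcal F_u$ be the $\sigma$-field generated by $(Z,\theta^\perp)$.

Given $\mathcal F_u$, the vector $\theta$ ranges over a chord of $(-1,1)^K$. The density of $S$ is proportional to $\prod_x(1-\theta_x^2)^2\prod_i\ell_i$, so it satisfies the assumptions of Lemma 9. Its curvature is $V''=\mathcal B_u+\mathcal I_u$, where
$$\mathcal B_u=\sum_xu_x^2\,\frac{4(1+\theta_x^2)}{(1-\theta_x^2)^2},\qquad\mathcal I_u=\frac{\eta^2}{K^2}\sum_i\frac{\langle u,\bar q_i\rangle^2}{\ell_i^2}.\tag{10}$$
Direct integration gives $\mathbb E\mathcal B_u=10\|u\|^2\le10$.

Let $\varrho_u=\inf_a\mathbb E[|S-a|\mid\mathcal F_u]$. For $v\in\mathbb R^K$, the quantity $\langle v,p\rangle$ is affine in $S$, with slope $\frac\eta K\langle v,\Pi u\rangle$. Every estimator $\psi(Z)$ therefore satisfies
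$$\mathbb E|\psi(Z)-\langle v,p\rangle|\ge\frac\eta K\,|\langle v,\Pi u\rangle|\;\mathbb E\varrho_u .\tag{11}$$

Taking $u$ from the rows of a slightly damped Hilbert transform gives the following bound, proved in Appendix C.

**Lemma 10.** If $M$ exceeds an absolute constant, then
$$R(n,\epsilon)\ge\frac{\ln M-\ln\ln M}{\pi\sqrt{2\pi N}}-O(M^{-1/2}).$$

Large budgets involve a second obstacle. If the likelihoods $q_i$ are diffuse, small intervals are estimated poorly. If they are sharply peaked, privacy forces posterior mass to remain far from the peak. Appendix D turns this tradeoff into the next bound.

**Lemma 11.** There are constants $c,C_0>0$ such that, for every $\epsilon$ and every $T$ with $4\le T\le n/C_0$,
$$R(n,\epsilon)\ge c\min\left\{\frac{\ln(n/T)}{\sqrt{nT}},\ \frac T{e^\epsilon},\ \sqrt{\frac T{ne^\epsilon}}\right\}.$$
If $T\ge e^\epsilon$, the last two terms may be omitted.

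### 5.4 The Overall Bounds

**Theorem 1.** There is an absolute constant $C$ such that, for all $n$ and $\epsilon$ with $M\ge3$,
$$\left|R(n,\epsilon)-\frac{\ln M-\ln\ln M}{\pi\sqrt{2\pi N}}\right|\le\frac C{\sqrt M}.$$
The upper bound is attained by a noninteractive protocol.

*Proof.* For bounded $M$, the claim follows from $0\le R\le1$. Otherwise, combine (7) with Lemmas 4, 6 and 10. ∎

For bounded $\epsilon$ and $N\to\infty$, both terms of the expansion dominate the remainder. The leading constant $1/(\pi\sqrt{2\pi})\approx0.127$ also remains exact for growing $\epsilon$, as long as $e^{\epsilon/2}=o(\ln n)$.

**Theorem 2.** For all $n\ge2$ and $\epsilon>0$,
$$R(n,\epsilon)\asymp\begin{cases}
\min\left\{1,\dfrac{\ln(2+n\epsilon^2)}{\epsilon\sqrt n}\right\}&\text{if }\epsilon\le1,\\[3mm]
e^{-\epsilon/2}\,\dfrac{\ln n}{\sqrt n}&\text{if }1<\epsilon\le2\ln\ln n,\\[3mm]
e^{-\epsilon/4}\sqrt{\dfrac{\ln(2ne^{-\epsilon/2})}n}&\text{if }\max(1,2\ln\ln n)<\epsilon\le2\ln n,\\[3mm]
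e^{-\epsilon/2}&\text{if }\epsilon>2\ln n .
\end{cases}$$
All four upper bounds are attained by noninteractive protocols.

*Proof.* **First case.** Here $M=N\asymp n\epsilon^2$. Theorem 1 gives the claim when $N\ge N_0$, for a large constant $N_0$. If $N<N_0$, choose $k$ with $N_0\le kN\le2N_0$. Then (1) gives $R\asymp1$.

**Second case.** Here $M\asymp n$, $N\asymp nb^2$ and $b\le\ln n$. For $n$ at least a constant $n_0$, Theorem 1 gives the upper bound. Lemma 11 with $T=4b^2$ gives the lower bound. For smaller $n$, apply (1) with $k=n_0$.

**Third and fourth cases.** Lemma 7 gives the upper bounds. For the lower bounds, first suppose $n\ge C_1b$ for a large constant $C_1$. Let $L=\ln(2n/b)$ and $T=bL$. Then $4\le T\le n/C_0$ and $\ln(n/T)\ge L/2$. All three terms in Lemma 11 are at least $\frac12\sqrt{L/(nb)}$, as required.

If $n<C_1b$, choose $k$ with $C_1b\le kn\le2C_1b$. By (1) and the bound just proved, $R(n,\epsilon)\ge c'/b$ for a constant $c'>0$. This is the claimed order in the remaining range. ∎

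**Population version.** Suppose the samples are i.i.d. and the target is their population cdf. Theorem 1 holds for this minimax risk as well. The two targets are within $1/(2\sqrt n)$ in expected Wasserstein distance, and our lower bound uses i.i.d. samples. The rates below $n^{-1/2}$ in Theorem 2 are specific to the empirical cdf, which is the target in [1].

## 6. Related Work

**Categorical frequency oracles.** We use OUE [4] and kRR [17] as components. Ye and Barg [14] obtained exact asymptotic constants for $\ell_p$ losses on a fixed alphabet through local asymptotic normality. Our alphabet grows almost as fast as $\sqrt n$, and Lemma 9 takes the place of that argument. Canonne and Gentle [16] study histograms in all privacy regimes.

**Numerical data.** Li et al. [5] proposed the square wave mechanism. Cormode, Kulkarni and Srivastava [2] analyzed hierarchical and Haar mechanisms for range queries. The closest results to ours are [1] and [3]. Our lower bounds share two ingredients with [3]: the product structure of interactive transcripts, and a total information budget of the kind established in [13]. The lower bounds in [3] use the van Trees inequality and hold up to constant factors.

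**Factorization mechanisms.** The constant $\pi^{-1}\ln K$ for prefix sums is known from matrix analysis [6] and from continual counting under central privacy [7]. Edmonds, Nikolov and Ullman [15] related factorization norms to noninteractive LDP. Lemma 2 realizes this constant with interval indicators, which OUE can privatize without losing a constant factor.

## 7. Conclusion

We have determined the order of the minimax Wasserstein error under LDP for every sample size and privacy budget. For bounded budgets, we have also found its exact constant and second-order term. Noninteractive protocols attain all these bounds. Our results are theoretical, and we have not optimized the constants in the remainders. The exact leading constant remains open when $e^{\epsilon/2}$ is of order $\ln n$ or larger.

## Appendix A. Proof of Lemma 1

(1) Use $\sum_{k=1}^K\sin((2k-1)a)=\sin^2(Ka)/\sin a$ with $a=\pi(d+\frac12)/K$.

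(2) The vectors $f_k=K^{-1/2}(e^{\mathrm i\omega_kx})_{x\in[K]}$ form an orthonormal basis of $\mathbb C^K$. Pairing $k$ with $K+1-k$ shows that $\sum_km_k\cos(\omega_k(d+\frac12))=0$. Therefore
$$H_m=-\mathrm i\sum_km_ke^{\mathrm i\omega_k/2}f_kf_k^* .$$
Both claims follow, since every entry of $f_k$ has modulus $K^{-1/2}$.

(3) We have $H_m(0)=\frac12$. For $|d|<K$,
$$H_m(d)-H_m(d-1)=K^{-1}\sum_k\cos(\omega_kd)=\mathbf 1(d=0).$$

(4) We have $s_k=s_{K+1-k}$. For $k\le(K+1)/2$, $1/s_k=2K/((2k-1)\pi)+O(1)$. Summing gives both claims. ∎

## Appendix B. Proof of Lemma 9

By rescaling, assume $\nu=1$. Let $\Psi$ be the cdf of $S$, and let $\phi,\Phi$ be the standard normal density and cdf. Set $y=\Phi^{-1}\circ\Psi$. Then $y(S)$ is standard normal and $f=\phi(y)y'$.

**Reduction to a bound on $y'$.** Let $\chi(y)=\Phi(-|y|)/\phi(y)$. This function is at most $\sqrt{\pi/2}$, and its standard normal mean is $\sqrt{2/\pi}$. For every $a$,
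$$\mathbb E|S-a|\ge\int\min(\Psi,1-\Psi)=\mathbb E\frac{\chi(y(S))}{y'(S)} .$$
Since $1/v\ge1-\frac12(v^2-1)_+$ for $v>0$, the right side is at least
$$\sqrt{\frac2\pi}\left(1-\frac\pi4\,\mathbb E\big(y'(S)^2-1\big)_+\right).$$
It remains to show that
$$\mathbb E\big(y'(S)^2-1\big)_+\le\mathbb E\big(V''(S)-1\big)_+ .\tag{12}$$

**Proof of (12).** Differentiating $V=y^2/2-\ln y'+\text{const}$ twice gives
$$(V''-y'^2)f=-\big(\phi(y)y''\big)'+\phi(y)\frac{y''^2}{y'}\ge-\big(\phi(y)y''\big)'.\tag{13}$$

Let $(c,d)$ be a component of the open set $\{y'>1\}$. If $c$ is interior to the support, then $y''(c)\ge0$. If $d$ is interior, then $y''(d)\le0$.

At an end of the support, $\phi(y)y''$ tends to zero. Indeed, the bound $|y|\Phi(-|y|)\le\phi(y)$ gives
$$|\phi(y)y''|=\left|f'+\frac{yf^2}{\phi(y)}\right|\le|f'|+\frac{f^2}{\min(\Psi,1-\Psi)} .$$
At distance $s$ from a zero of order $k\ge2$, both terms are $O(s^{k-1})$.

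The function $V''f=f'^2/f-f''$ is bounded. Integrating (13) therefore gives $\int_c^d(y'^2-1)f\le\int_c^d(V''-1)f$. Summing over the components proves (12). ∎

## Appendix C. Proof of Lemma 10

Let $\eta_0\le1/4$ be an absolute constant, fixed below. Set
$$K=\big\lceil\sqrt{M/\ln M}\big\rceil,\qquad\eta=\frac{\eta_0}{\sqrt{\max(1,\kappa)}},\qquad\nu_0=\frac{\eta^2N}{K^2}=\frac{\eta_0^2M}{K^2}\asymp\ln M .$$
Let $m_k=1-\frac12s_k^{1/4}$ and $U=H_m$. Write $u^t$ for the $t$-th row of $U$, and use the subscript $t$ in place of $u^t$. By Lemma 1, $\|u^t\|\le1$. Also,
$$u^t_t=K^{-1}\sum_km_ks_k\ge H(0)/2\ge1/\pi .$$

**Step 1: the slope of the target.** Let $g_t=\langle\mathbf 1_{[t]},\Pi u^t\rangle$. By Lemma 1(2)–(4),
$$\Lambda:=\langle\mathbf 1_{[t]}-\tfrac12\mathbf 1,u^t\rangle=\frac1K\sum_k\frac{m_k}{2s_k}=\frac{\ln K}\pi+O(1).$$
We have $g_t=\Lambda-(t/K-\frac12)\langle\mathbf 1,u^t\rangle$ and $\operatorname{avg}_t|\langle\mathbf 1,u^t\rangle|\le\|U\mathbf 1\|/\sqrt K\le1$. Hence $\alpha_t=\min(1,|g_t|/\Lambda)$ satisfies
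$$\operatorname{avg}_t\alpha_t\ge1-\frac1{2\Lambda}.\tag{14}$$

**Step 2: the information budget.** An interactive protocol could try to increase (10) by making $\ell_i$ small. The damping in $U$ offsets this gain.

The matrix $Q=I-U^\top U$ has eigenvalues $1-m_k^2\ge\frac12s_k^{1/4}$. Let $D=\theta^\top Q^{-1}\theta/K$. The coordinates of $\theta$ are independent, symmetric and bounded by $1$. By Lemma 1(4), for an absolute constant $C_2$,
$$\mathbb ED\le\frac{\operatorname{tr}Q^{-1}}K\le C_2,\qquad\operatorname{Var}D\le\frac{2\operatorname{tr}Q^{-2}}{K^2}=O(1/K).$$
Thus $\mathrm P(D>2C_2)=O(1/K)$. Fix $\eta_0=\min(1/4,(2C_2)^{-1/2})$.

When $D\le2C_2$, we have $\kappa\eta^2D\le1$. Cauchy–Schwarz then gives
$$\kappa(\ell_i-1)^2=\frac{\kappa\eta^2}{K^2}\langle\theta,\bar q_i\rangle^2\le\frac{\bar q_i^\top Q\bar q_i}K .$$
Combining this with $\|\bar q_i\|^2\le K\kappa$, we obtain
$$\frac{\|U\bar q_i\|^2}{K\ell_i^2}\le\frac{\kappa-\kappa(\ell_i-1)^2}{\ell_i^2}=\kappa\left(\frac2{\ell_i}-1\right).$$
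By Lemma 8, the right side has conditional mean $\kappa$ given $\theta$. When $D>2C_2$, the left side is still at most $4\kappa$. Summing over users in (10) gives
$$\operatorname{avg}_t\mathbb E\mathcal I_t\le\nu_0\big(1+O(1/K)\big).\tag{15}$$

**Step 3: variation along a chord.** Given $\mathcal F_t$, the coordinate $S$ ranges over an interval of length at most $2/u^t_t\le2\pi$. Over this interval, $\ell_i$ changes by at most $2\pi\eta\|\bar q_i\|/K=O(K^{-1/2})$.

Let $\mathcal I_t^*$ be the supremum of $\mathcal I_t$ over the chord, which is $\mathcal F_t$-measurable. Since $\ell_i\ge\frac12$, we have $\mathcal I_t^*\le(1+O(K^{-1/2}))\mathcal I_t$. By (15),
$$\operatorname{avg}_t\mathbb E\mathcal I_t^*\le\nu_0\big(1+O(K^{-1/2})\big).\tag{16}$$

**Step 4: the posterior error.** Apply Lemma 9 conditionally on $\mathcal F_t$, with $\nu=\max(\mathcal I_t^*,\nu_0/4)$. Then
$$\varrho_t\ge\sqrt{2/\pi}\left(\nu^{-1/2}-\nu^{-3/2}\,\mathbb E[\mathcal B_t\mid\mathcal F_t]\right).$$
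We have $\sqrt{\nu_0/\nu}\ge\frac32-\mathcal I_t^*/(2\nu_0)$. This follows from convexity when $\nu=\mathcal I_t^*$, and the left side equals $2$ otherwise. Also $\nu^{-3/2}\le8\nu_0^{-3/2}$. Since $0\le\alpha_t\le1$ and $\mathbb E\mathcal B_t\le10$,
$$\alpha_t\,\mathbb E\varrho_t\ge\sqrt{\frac2{\pi\nu_0}}\left(\frac32\alpha_t-\frac{\mathbb E\mathcal I_t^*}{2\nu_0}-\frac{80}{\nu_0}\right).$$

By (14) and (16), the bracket averages to at least $1-O(1/\ln M)$. Now use (11), together with $|g_t|\ge\Lambda\alpha_t$ and $\eta/(K\sqrt{\nu_0})=N^{-1/2}$. This gives
$$\operatorname{avg}_t\mathbb E\big|\hat F_t-\langle\mathbf 1_{[t]},p\rangle\big|\ge\sqrt{\frac2{\pi N}}\left(\frac{\ln K}\pi-O(1)\right).$$

Finally, $\mathbb E|F_t-\langle\mathbf 1_{[t]},p\rangle|\le1/(2\sqrt n)$ and $\ln K\ge\frac12(\ln M-\ln\ln M)$. The claimed bound holds for $\mathcal R$, and hence for $R(n,\epsilon)$. ∎

## Appendix D. Proof of Lemma 11

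Take $\eta=1/4$, $K=\lceil\sqrt{nT}\rceil$ and $h=\lfloor n/K\rfloor$. For large $C_0$, we have $K\ge8$ and $\frac14\sqrt{n/T}\le h\le K/4$. Define
$$T_i=\frac{\|q_i\|^2}K,\qquad\mathcal E=\Big\{\sum_iT_i\le nT\Big\}.$$
The event $\mathcal E$ depends only on $Z$. Since the entries of $q_i$ have mean $1$, we have $T_i\le\max_xq_i(x)\le e^\epsilon$. In particular, $\mathcal E$ is certain when $T\ge e^\epsilon$.

**Case 1: $\mathrm P(\mathcal E)\ge1/2$.** Let $u^t$ be the $t$-th row of $H$, and again use the subscript $t$ in place of $u^t$. Let $\mathcal T=\{t:h<t\le K/2\}$, so that $|\mathcal T|\ge K/8$. For $t\in\mathcal T$, let $v^t$ be the indicator of $\{t-h+1,\dots,t\}$.

By Lemma 1(1), $H(d)\ge1/(\pi(d+\frac12))$ for $0\le d<K$. For $t\in\mathcal T$,
$$\langle\mathbf 1,u^t\rangle=\sum_{d=0}^{t-1}H(d)-\sum_{d=0}^{K-t-1}H(d)\le0 .$$
Consequently,
$$\langle v^t,\Pi u^t\rangle=\sum_{d=0}^{h-1}H(d)-\frac hK\langle\mathbf 1,u^t\rangle\ge\frac{\ln h}\pi .\tag{17}$$

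The matrix $H$ is orthogonal and $\ell_i\ge\frac12$. So on $\mathcal E$,
$$\sum_t\mathcal I_t\le\frac1{4K^2}\sum_i\|\bar q_i\|^2\le\frac K4 .$$
Apply Lemma 9 with $\nu=100$, using $(V''/\nu-1)_+\le V''/100$. Multiply by $\mathbf 1_{\mathcal E}$, which is $\mathcal F_t$-measurable, and take expectations. Averaging over $\mathcal T$ gives
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\varrho_t\ge\frac1{10}\sqrt{\frac2\pi}\left(\frac12-\frac{10+2}{100}\right).$$
By (11) and (17), for a constant $c_1>0$,
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\big|\hat F_t-\hat F_{t-h}-\langle v^t,p\rangle\big|\ge\frac{c_1\ln h}K .$$

The sampling error on these short intervals is small:
$$\mathbb E\big|F_t-F_{t-h}-\langle v^t,p\rangle\big|\le\sqrt{\frac{3h}{2Kn}}\le\frac2K .$$
Each index occurs at most once as $t$ and at most once as $t-h$. The triangle inequality therefore gives $16\mathcal R\ge(c_1\ln h-2)/K$. For large $C_0$, this implies $\mathcal R\ge c\ln(n/T)/\sqrt{nT}$.

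**Case 2: $\mathrm P(\mathcal E)<1/2$.** Given $(\theta,Z)$, the samples are independent, and
$$\mathrm P(x_i=x\mid\theta,Z)=\frac{p_xq_i(x)}{\ell_i}\ge\frac{q_i(x)}{3K}\ge\frac{e^{-\epsilon}T_i}{3K}.$$
Fix $t$ with $K/4\le t\le3K/4$. Each of the events $x_i\le t$ and $x_i>t$ has conditional probability at least $e^{-\epsilon}T_i/12$. Outside $\mathcal E$, the count $Y=nF_t$ is therefore conditionally a sum of independent Bernoulli variables, with variance $v\ge nTe^{-\epsilon}/24$.

Work under this conditional law, and let $Y'$ be an independent copy of $Y$. Then $\mathbb E(Y-Y')^2=2v$ and $\mathbb E(Y-Y')^4\le2v+12v^2$. By Hölder's inequality, for every $a$,
$$\mathbb E|Y-a|\ge\frac12\mathbb E|Y-Y'|\ge\frac{(2v)^{3/2}}{2\sqrt{2v+12v^2}}\ge\frac{\min(v,\sqrt v)}3 .$$
Take $a=n\hat F_t$, divide by $n$, and average over $(\theta,Z)$ and these values of $t$. We obtain
$$\mathcal R\ge c\min\left\{\frac T{e^\epsilon},\sqrt{\frac T{ne^\epsilon}}\right\}.$$

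Every protocol falls into one of the two cases, which proves the lemma. ∎
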